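\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}

\newcommand{\kn}[2]{{#1}^{\underline{#2}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mybreak}{\par\vspace{2mm}\noindent}

\begin{document}

\title{Higher-order correlations in network homophily via matchings.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random coloring model assesses homophily by comparing the number of edges inside each class of a network with its distribution when the class labels are shuffled. Apollonio, Franciosa and Santoni found that the covariances of these counts share one sign, which depends on the network alone and is positive for nontrivial regular graphs. We ask what becomes of this law for three or more classes. The joint cumulant of $k$ distinct classes, each with at least two vertices, again has a sign that is a graph invariant, but a regular graph can have a negative sign already for $k=3$. Our main result is that, for each fixed $d\geq 3$, almost every labeled $d$-regular bipartite graph on $n$ vertices has a positive sign at all the orders $2\le k\le n/2$ simultaneously. Without bipartiteness we obtain the same conclusion for $k\le \log_d n$. The proof controls all the finite differences of the logarithm of the matching numbers of a random regular graph. It also establishes, for labeled graphs of each fixed degree $d\ge3$, the graph positivity conjecture and the two virial positivity conjectures of Butera, Federbush and Pernici on finite regular graphs.
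\end{abstract}

\section{Introduction}\label{sec:intro}
A network is homophilic with respect to a classification of its vertices when the classes contain more edges than chance would explain. In the \emph{random coloring model} \cite{AFS1}, chance means that the graph $G$ and the class sizes $c_1,\ldots,c_s$ are kept fixed and the labels are shuffled uniformly. The object of interest is then the vector $(M_1,\ldots,M_s)$, where $M_i$ counts the edges inside class $i$. Apollonio, Franciosa and Santoni \cite{AFS2} proved that
$$
{\rm cov}(M_i,M_j)=\gamma(G)\,c_i(c_i-1)\,c_j(c_j-1)\qquad(i\neq j),
$$
where $\gamma(G)$ does not depend on the classification. Thus the network alone decides whether two classes tend to look homophilic together. They do so in every regular graph that is neither complete nor empty. The concentration of the $M_i$'s was later studied in \cite{Ap}.
\mybreak
In this paper we ask whether this sign law is a peculiarity of pairs. The interaction of $k$ classes, net of the interactions among fewer of them, is measured by their joint cumulant. Is its sign again a graph invariant? And how far does the positive dependence found in regular graphs extend?

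The first question has a short answer. There are invariants $\gamma_k(G)$, with $\gamma_2=\gamma$, that govern all the joint cumulants of distinct classes (Theorem \ref{thm:cum}). They are functions of the numbers $p_i$ of matchings of $G$ with $i$ edges. The second question is the substantial one. Two disjoint triangles already have $\gamma_3<0$. Nevertheless we prove the following for every fixed $d\geq3$, where $n$ is the number of vertices and ``almost every'' refers to labeled graphs as $n\to\infty$ (Theorem \ref{thm:main}):
\begin{itemize}\itemsep0em
\item[--] almost every $d$-regular bipartite graph has $\gamma_k>0$ for all $2\le k\le n/2$, that is, at every order that a coloring can exhibit;
\item[--] almost every $d$-regular graph has $\gamma_k>0$ for all $2\le k\le\log_dn$.
\end{itemize}

The question leads to a problem from the statistical mechanics of dimers. Put $h=\lfloor n/2\rfloor$ and let $\Delta$ be the forward difference in $i$. Consider the inequalities
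\begin{align}
\Delta^k\log\big(p_i(G)/p_i(K_n)\big)&\geq0,\label{eq:GP}\\
\Delta^k\log\big(i!\,p_i(G)\big)&\le0,\label{eq:VP}\\
\Delta^k\log\big(i!\,(h-i)!\,p_i(G)\big)&\le0,\label{eq:SVP}
\end{align}
each required for all $k\geq2$ and $0\le i\le h-k$. On the strength of extensive computations, Butera, Federbush and Pernici conjectured that almost every connected regular bipartite graph of given degree satisfies \eqref{eq:GP}, a property called \emph{graph positivity} \cite{BFP1}. They also conjectured that almost every biconnected regular graph satisfies \eqref{eq:VP}, called \emph{virial positivity}, and the stronger \eqref{eq:SVP} \cite{BFP2}; see also \cite{Fe3} for the bipartite version. We show that graph positivity controls the signs of all the $\gamma_k$'s, and we prove these conjectures for labeled graphs of every fixed degree $d\geq3$.

The closest earlier results are due to Federbush, who built on expansions of Wanless \cite{Wa} and Pernici \cite{Pe}. For random regular bipartite graphs, he proved that a single inequality in \eqref{eq:GP} or \eqref{eq:VP} holds with probability tending to one when $(i,k)$ is fixed in an explicit finite range \cite{Fe2,Fe3}. For \eqref{eq:GP} he also treated an arbitrary fixed pair, conditionally on a conjectured identity \cite{Fe1}. We know of no earlier result on these conjectures in which $k$ grows with $n$.
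\mybreak
To see the difficulty, take $i=0$ and $k$ close to $n/4$ in the bipartite case. The left side of \eqref{eq:GP} is an alternating sum with exponentially large coefficients, and its value turns out to be $2^{-n/2}$ up to a polynomial factor. Estimating each $p_i$ with a polynomially small relative error therefore says nothing about the sign. It was noticed in \cite{BFP1,BFP2} that the \emph{averaged} matching numbers satisfy the inequalities, so the task is to control the fluctuations around the average. We do this for all $i$ at once, in a norm which measures finite differences and is submultiplicative, so that logarithms can be taken.

Two known ideas enter the argument. The first is the small subgraph conditioning method of Robinson and Wormald \cite{RW} and Janson \cite{Ja}. It gives the limit law of the number of perfect matchings \cite{Ja}, whose variance had been found in \cite{BM}. The second is to prove tightness of a random power series from the second moments of orthogonal coefficients, and then to identify a limit without zeros, as was done for characteristic polynomials in \cite{BCG}.
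\mybreak
Section \ref{sec:models} fixes the models and recalls the harmonic analysis we need. Section \ref{sec:cum} describes the cumulants of an arbitrary network. Section \ref{sec:match} contains the estimate on random matching numbers, and Section \ref{sec:pos} derives the positivity results from it. Section \ref{sec:concl} lists what remains open.

\section{Random colorings and random regular networks}\label{sec:models}
We write $[k]=\{1,\ldots,k\}$ and $\kn{a}{t}=a(a-1)\cdots(a-t+1)$ for real $a$. We shall often use
\begin{equation}\label{eq:dup}
\kn{(2a)}{2t}=4^t\,\kn{a}{t}\,\kn{(a-\tfrac12)}{t}.
\end{equation}
The graph $G$ has $n$ vertices, $m$ edges and $p_i$ matchings with $i$ edges, and $h=\lfloor n/2\rfloor$. A coloring has \emph{profile} $(c_1,\ldots,c_s)$ if it gives color $i$ to exactly $c_i$ vertices. The random coloring model is the uniform measure on the colorings of a given profile, and $M_i$ is the number of edges with both ends of color $i$.

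\subsection{The two configuration models}
Fix $d\geq3$. Let $U$ be a set of $N=d\nu$ points, divided into $\nu$ cells of $d$ points each, and let $\sigma$ be a uniformly random permutation of $U$. A subset of $U$ is a \emph{transversal} if it meets each cell at most once. There are $\binom{\nu}{j}d^j$ transversals of size $j$.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item In the \emph{bipartite model}, $n=2h$, $\nu=h$ and $N=m$. Each side of the graph is a copy of the set of cells. Every $u\in U$ gives an edge from the cell of $u$ on the left to the cell of $\sigma(u)$ on the right. Here $p_i$ counts the $i$-sets $S$ such that both $S$ and $\sigma(S)$ are transversals.
\item In the \emph{unrestricted model}, $dn$ is even, $\nu=n$ and $N=2m$. The vertices are the cells. We fix a partition of $U$ into $m$ pairs, and the edges are their images under $\sigma$. Here $p_i$ counts the unions $S$ of $i$ pairs such that $\sigma(S)$ is a transversal.
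\end{enumerate}
Conditioned on being simple, these multigraphs are uniform among the labeled $d$-regular bipartite graphs with given sides and among the labeled $d$-regular graphs, respectively. The probability of being simple has a positive limit \cite{Wo}.

The expectation $\bar p_i$ of $p_i$ is $\binom hi^2d^{2i}/\binom mi$ in (a) and $\binom n{2i}d^{2i}\binom mi/\binom{2m}{2i}$ in (b). By \eqref{eq:dup} the two formulas have a common form:
\begin{equation}\label{eq:mean}
i!\,\bar p_i=d^{2i}\,\frac{\kn{h}{i}\,\kn{(h')}{i}}{\kn{(m')}{i}},\qquad
(h',m')=\begin{cases}(h,\,m)&\text{in (a)},\\ (n-h-\frac12,\;m-\frac12)&\text{in (b)}.\end{cases}
\end{equation}
The fluctuations are recorded by the random function
$$F(i)=p_i/\bar p_i,\qquad 0\le i\le h.$$

\subsection{Harmonic polynomials}
Let $H_t$ be the space of real homogeneous multilinear polynomials $P$ of degree $t$ in the variables $x_u$, $u\in U$, such that $\sum_u\partial P/\partial x_u=0$. Write $(P,Q)$ for the scalar product of the coefficient vectors. For functions on the $j$-subsets of $U$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the scalar product and norm under the uniform probability measure. A polynomial is evaluated at a set through its incidence vector.

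The following facts are standard (see \cite{Fi,FM}). The spaces $H_t$, $t\le N/2$, are pairwise inequivalent, absolutely irreducible representations of the symmetric group of $U$, of dimension $D_t=\binom Nt-\binom N{t-1}$. For $j\le N/2$, the space of functions on $j$-sets is the orthogonal sum of $H_0,\ldots,H_j$, and
$$
\langle P,Q\rangle=a_t(j)\,(P,Q)\quad\text{for }P,Q\in H_t,\qquad a_t(j)=\frac{\kn{j}{t}\,\kn{(N-j)}{t}}{\kn{N}{2t}}.
$$
Denote by $\phi^{(t)}$ the component in $H_t$ of a function $\phi$ on $j$-sets. Then, for $v\in H_t$ and $t\le j$,
\begin{equation}\label{eq:comp}
\langle\phi,P\rangle=(v,P)\ \text{ for all }P\in H_t\quad\Longrightarrow\quad\phi^{(t)}=v/a_t(j).
\end{equation}
By Schur's orthogonality relations, the random variables $\langle\phi^{(t)},\sigma\psi^{(t)}\rangle$ are orthogonal for different values of $t$, and
\begin{equation}\label{eq:schur}
\E\,\langle\phi^{(t)},\sigma\psi^{(t)}\rangle^2=\|\phi^{(t)}\|_2^2\,\|\psi^{(t)}\|_2^2\,/D_t.
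\end{equation}
We only use $t\le\nu\le N/3$. In this range $D_t\geq\frac12\binom Nt$.

\section{Cumulant structure of subgraph sizes}\label{sec:cum}
In this section $G$ is any simple graph and only the coloring is random. For $0\le k\le h$ put
$$\mu_k=\frac{k!\,p_k(G)}{\kn{n}{2k}}=2^{-k}\frac{p_k(G)}{p_k(K_n)}.$$
Define $\gamma_1(G),\ldots,\gamma_h(G)$ recursively by
\begin{equation}\label{eq:gamma}
\mu_k=\sum_{\Pi}\prod_{S\in\Pi}\gamma_{|S|}(G),
\end{equation}
where $\Pi$ runs over the partitions of $[k]$. In particular $\gamma_2=\mu_2-\mu_1^2$ is the invariant $\gamma$ of \cite{AFS2}, and $\gamma_3=\mu_3-3\mu_1\mu_2+2\mu_1^3$. The covariance computation of \cite{AFS2} extends as follows.

\begin{theorem}\label{thm:cum}
For every profile and every $k\le h$ distinct colors $i_1,\ldots,i_k$, the joint cumulant of $M_{i_1},\ldots,M_{i_k}$ equals $\gamma_k(G)\,\kn{c_{i_1}}{2}\cdots\kn{c_{i_k}}{2}$.
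\end{theorem}
\begin{proof}
The product $M_{i_1}\cdots M_{i_k}$ counts the sequences of $k$ edges in which the $l$-th edge has both ends of color $i_l$. Such edges must be disjoint. There are $k!\,p_k$ sequences of disjoint edges, and each is colored as required with probability $\prod_l\kn{c_{i_l}}{2}/\kn{n}{2k}$. Hence $\E(M_{i_1}\cdots M_{i_k})=\mu_k\prod_l\kn{c_{i_l}}{2}$, and likewise for every subfamily. By \eqref{eq:gamma}, the stated values satisfy the moment--cumulant relations, which have a unique solution.
\end{proof}

A class with one vertex has $M_i=0$, and at most $h$ classes have two or more vertices. So the signs of $\gamma_2,\ldots,\gamma_h$ give the signs of all the nontrivial joint cumulants of distinct classes, for all profiles.

\begin{remark}\rm
The $\gamma_k$'s are the coefficients of $z^k/k!$ in $\log\sum_ip_iz^i/\kn{n}{2i}$. Comparison with \cite{AP} shows that $\gamma_k$ is a positive multiple of $(-1)^{k-1}$ times the $2k$-th finite free cumulant of the matching polynomial $\sum_i(-1)^ip_ix^{n-2i}$. We shall not need this interpretation.
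\end{remark}

When $p_k>0$, let $J_k$ be the value of $\Delta^k\log\mu_i$ at $i=0$. Every function $g$ satisfies
\begin{equation}\label{eq:shift}
\Delta^kg(i)=\sum_{l}\binom il\Delta^{k+l}g(0).
\end{equation}
Hence graph positivity \eqref{eq:GP} is equivalent to $J_2,\ldots,J_h\geq0$. The link with cumulants is an instance of the classical Mayer expansion.

\begin{theorem}\label{thm:mayer}
If $p_k>0$ and $J_2,\ldots,J_k$ are positive, then so are $\gamma_2(G),\ldots,\gamma_k(G)$.
\end{theorem}
\begin{proof}
For $i\le k$, Newton's formula reads $\log\mu_i=i\log\mu_1+\sum_{l\geq2}\binom ilJ_l$. Therefore
$$
\mu_i=\mu_1^i\prod_{S\subseteq[i],\,|S|\geq2}e^{J_{|S|}}=\mu_1^i\sum_{\mathcal H}\prod_{S\in\mathcal H}\big(e^{J_{|S|}}-1\big),
$$
where $\mathcal H$ runs over the hypergraphs on $[i]$ whose hyperedges have at least two elements. Group the hypergraphs by the partition of $[i]$ into connected components and compare with \eqref{eq:gamma}. It follows that $\gamma_i$ is given by the same expression, with the sum restricted to connected hypergraphs. This sum is nonempty and its terms are positive.
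\end{proof}

\section{Matchings in random regular networks}\label{sec:match}
From now on the graph is random. We first expand $F$ in a basis in which its coefficients decay exponentially. We then find the limit of the coefficients, and finally pass to $\log F$. Put
$$
\theta=\frac{2\sqrt{d-1}}{d},\qquad R=\frac{51}{50},\qquad \varrho=\frac{R}{2-R}=\frac{51}{49}.
$$
Since $d\geq3$, we have $\theta\le2\sqrt2/3$. Hence $\varrho\,\theta<1$, and also $\varrho<\sqrt{d-1}$.

\subsection{An orthogonal expansion}
For $j\le\nu$, let $\phi_j$ be the density of a uniformly random transversal of size $j$ with respect to the uniform measure on $j$-sets. A given $t$-set lies in this random transversal with probability $\kn{j}{t}/(\kn{\nu}{t}d^t)$ if it is itself a transversal, and with probability $0$ otherwise. So by \eqref{eq:comp} there is $v_t\in H_t$, \emph{independent of $j$}, such that
\begin{equation}\label{eq:phi}
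\phi_j^{(t)}=\frac{\kn{j}{t}}{a_t(j)}\,v_t\qquad(t\le j\le\nu).
\end{equation}
Let $w_t=\|\phi_\nu^{(t)}\|_2^2$. From \eqref{eq:phi} we get
\begin{equation}\label{eq:parseval}
\|\phi_j^{(t)}\|_2^2=b_t(j)\,w_t,\quad b_t(j)=\frac{\kn{j}{t}\,\kn{(N-\nu)}{t}}{\kn{\nu}{t}\,\kn{(N-j)}{t}},\qquad
\sum_{t\le j}b_t(j)\,w_t=\|\phi_j\|_2^2=\prod_{l=0}^{j-1}\frac{N-l}{N-dl}.
\end{equation}
The last identity contains all the information we need about $w_t$.

\begin{theorem}\label{thm:w}
\begin{enumerate}[label={\rm(\roman*)}]\itemsep0em
\item There is a constant $A$ such that $w_t^2/D_t\le(t+1)^A\theta^{2t}$ for all $0\le t\le\nu$.
\item For fixed $t$ and $\nu\to\infty$, the quantity $w_tN^{-t/2}$ tends to $0$ if $t$ is odd, and to $1/(l!\,(2d-2)^l)$ if $t=2l$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The case $t=0$ is trivial, so let $t\geq1$. For real $\tau\in[0,\nu]$ put
$$y(\tau)=\sqrt{\frac{\tau(N-\tau)}{d-1}},$$
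so that $\tau\le y(\tau)\le\nu$. With $j=\lfloor y(t)\rfloor\geq t$, formula \eqref{eq:parseval} gives
\begin{equation}\label{eq:oneterm}
\frac{w_t^2}{D_t}\le\frac{2\,t!}{\kn{N}{t}}\cdot\frac{\|\phi_j\|_2^4}{b_t(j)^2}.
\end{equation}
We replace the products by integrals. The function $L(a)=\int_0^t\log(a-z)\,dz$ is increasing and concave for $a\geq t$. It satisfies
$$L(a)\le\log\kn{a}{t}\le L(a+1),\qquad L(a+1)-L(a)\le L(t+1)-L(t)\le1+\log(t+1).$$
Thus $\log\kn{a}{t}=L(a')+O(\log(t+1))$ uniformly for $a,a'\geq t$ with $|a-a'|\le1$. Moreover $\log\|\phi_j\|_2^2\le\int_0^{y(t)}\log\frac{N-z}{N-dz}\,dz$, because the integrand is nonnegative and increasing. So the logarithm of the right side of \eqref{eq:oneterm} is at most $\Psi(t,y(t))+A\log(t+1)$, where
$$
\Psi(\tau,y)=2\int_0^y\log\frac{N-z}{N-dz}\,dz+\int_0^\tau\left(2\log\frac{(\nu-z)(N-y-z)}{(y-z)(N-\nu-z)}+\log\frac{z}{N-z}\right)dz.
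$$
The function $\Psi(\tau,y(\tau))$ is continuous on $[0,\nu]$ and vanishes at $0$. It is therefore enough to show that its derivative is at most $\log\theta^2$ on $(0,\nu)$.

At $y=y(\tau)$ we have $(N-y-\tau)(y-\tau)=y(N-dy)$, so
$$\frac{\partial\Psi}{\partial y}=2\log\frac{(N-y-\tau)(y-\tau)}{y(N-dy)}=0.$$
Put $\xi=\tau/y\in(0,1)$. Then $N-\tau=(d-1)y/\xi$, and
$$
\nu-\tau=\frac{(d-1)(1-\xi^2)}{d\xi}\,y,\qquad N-y-\tau=\frac{d-1-\xi}{\xi}\,y,\qquad N-\nu-\tau=\frac{(d-1)^2-\xi^2}{d\xi}\,y.
$$
Substitution gives
$$
\frac{\partial\Psi}{\partial\tau}=\log\frac{(d-1)(1+\xi)^2}{(d-1+\xi)^2}\le\log\frac{4(d-1)}{d^2}=\log\theta^2.
$$

(ii) Fix $z>0$ and take $j=\lfloor z\sqrt N\rfloor$ in \eqref{eq:parseval}. Then $\|\phi_j\|_2^2\to e^{(d-1)z^2/2}$ and $b_t(j)N^{t/2}\to((d-1)z)^t$. In particular each sequence $w_tN^{-t/2}$ is bounded. Pass to any subsequence along which they all converge, say to $\omega_t$. For $t\le j$ we have
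$$b_t(j)w_t\le2^{-t}b_t(2j)w_t\le2^{-t}\|\phi_{2j}\|_2^2=O(2^{-t}).$$
Dominated convergence gives $\sum_t\omega_t((d-1)z)^t=e^{(d-1)z^2/2}$ for every $z>0$. This determines the $\omega_t$'s.
\end{proof}

Define
$$
\beta_t(i)=\frac{\kn{i}{t}\,\kn{(m'-h)}{t}}{\kn{h}{t}\,\kn{(m'-i)}{t}}\in[0,1]\qquad(0\le t,i\le h).
$$
In the unrestricted model let $\lambda_\ell=(d-1)^\ell/(2\ell)$ for $\ell\geq1$. In the bipartite model let $\lambda_\ell=(d-1)^\ell/\ell$ for even $\ell$, and $\lambda_\ell=0$ for odd $\ell$.

\begin{theorem}\label{thm:exp}
In both models there are pairwise orthogonal random variables $F_0,\ldots,F_h$ such that
$$F(i)=\sum_{t=0}^hF_t\,\beta_t(i)\quad(0\le i\le h),\qquad \E F_t^2\le(t+1)^{A'}\theta^{2t},$$
with $A'$ independent of $n$. Moreover $\E F_t^2$ has a limit $\eta_t$ as $n\to\infty$, and
\begin{equation}\label{eq:eta}
\sum_{t\geq0}\eta_t\,((d-1)x)^{2t}=\exp\sum_{\ell\geq1}\lambda_\ell x^{2\ell}\qquad\Big(0\le x\le\frac1{d-1}\Big).
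\end{equation}
\end{theorem}
\begin{proof}
\emph{Bipartite model.} Here $F(i)=\langle\phi_i,\sigma\phi_i\rangle$. Let $F_t=\langle\phi_h^{(t)},\sigma\phi_h^{(t)}\rangle$. By \eqref{eq:phi}, the contribution of $H_t$ to $F(i)$ is $b_t(i)F_t=\beta_t(i)F_t$. By \eqref{eq:schur}, $\E F_t^2=w_t^2/D_t$. Theorem \ref{thm:w} gives the required bound. It also gives $\eta_t=0$ for odd $t$ and $\eta_{2l}=\binom{2l}{l}(2d-2)^{-2l}$. Both sides of \eqref{eq:eta} are then equal to $(1-(d-1)^2x^4)^{-1/2}$.

\emph{Unrestricted model.} Let $\psi_i$ be the density, on $2i$-sets, of a uniformly random union of $i$ of the $m$ fixed pairs. Then $F(i)=\langle\phi_{2i},\sigma\psi_i\rangle$.

The functional $P\mapsto\langle\psi_i,P\rangle$ is invariant under the stabilizer of the pairing. This group has $\lfloor j/2\rfloor+1$ orbits on $j$-sets for $j\le m$. So its space of fixed vectors in $H_j$ has dimension $1$ for even $j$ and $0$ for odd $j$. In particular $\psi_i$ has no odd components. To find how the even components depend on $i$, it suffices to test one polynomial. Take $2t$ distinct pairs, with variables $\{x_l,x_l'\}$ and $\{y_l,y_l'\}$ for $l\in[t]$, and let $P=\prod_l(x_l-y_l)(x_l'-y_l')\in H_{2t}$. Then
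$$\langle\psi_i,P\rangle=2^t\,\kn{i}{t}\,\kn{(m-i)}{t}/\kn{m}{2t},$$
which is nonzero for $t\le i\le h$. By \eqref{eq:comp}, there is $v_t'\in H_{2t}$ independent of $i$ such that
\begin{equation}\label{eq:psi}
\psi_i^{(2t)}=\frac{\kn{i}{t}\,\kn{(m-i)}{t}}{a_{2t}(2i)}\,v_t'\qquad(t\le i\le h).
\end{equation}
By \eqref{eq:phi}, \eqref{eq:psi} and \eqref{eq:dup}, the product $\langle\phi_{2i}^{(2t)},\sigma\psi_i^{(2t)}\rangle$ depends on $i$ only through the factor $\kn{i}{t}/\kn{(m-\frac12-i)}{t}$. This gives the expansion, with $F_t=\langle\phi_{2h}^{(2t)},\sigma\psi_h^{(2t)}\rangle$.

For $a\geq t$ put $q_t(a)=\kn{a}{t}/\kn{(a-\frac12)}{t}$, so that $1\le q_t(a)\le q_t(t)=4^t/\binom{2t}t\le2t+1$. Formula \eqref{eq:psi} gives $\|\psi_i^{(2t)}\|_2^2=q_t(i)\,q_t(m-i)\,\zeta_t$ for some $\zeta_t\geq0$ independent of $i$. Summing the components of $\psi_t$, we obtain
$$
\sum_{l\le t}q_l(t)\,q_l(m-t)\,\zeta_l=\|\psi_t\|_2^2=\binom{2m}{2t}\Big/\binom mt=\binom mt\frac{q_t(t)}{q_t(m)}.
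$$
Hence $\zeta_t\le\binom mt$. For fixed $t$ the terms with $l<t$ are then $O(m^{t-1})$, so $\zeta_t\sim m^t/t!$. Now \eqref{eq:schur} reads
$$\E F_t^2=b_{2t}(2h)\,w_{2t}\;q_t(h)\,q_t(m-h)\,\zeta_t\,/D_{2t}.$$
Since $b_{2t}(2h)\le1$ and $\binom mt^2\le\binom{2m}{2t}\le2D_{2t}$, this is at most $\sqrt2\,(2t+1)^2\,w_{2t}/\sqrt{D_{2t}}$. Theorem \ref{thm:w}(i) yields the required bound for $t\ge1$, and $F_0=1$. Theorem \ref{thm:w}(ii) gives $\eta_t=\binom{2t}t(4d-4)^{-t}$. Both sides of \eqref{eq:eta} are then equal to $(1-(d-1)x^2)^{-1/2}$.
\end{proof}

\subsection{The limit of the coefficients}
Let $Z_1,Z_2,\ldots$ be independent Poisson variables with means $\lambda_1,\lambda_2,\ldots$, and put
$$
\Lambda(x)=\sum_{\ell\geq1}\Big(Z_\ell\log\big(1+(-x)^\ell\big)-\lambda_\ell(-x)^\ell\Big).
$$
For $|x|<(d-1)^{-1/2}$ the general term is $(Z_\ell-\lambda_\ell)(-x)^\ell+O(Z_\ell|x|^{2\ell})$. We have $\E|Z_\ell-\lambda_\ell|\le(d-1)^{\ell/2}$ and $\E Z_\ell\le(d-1)^\ell$. So $\Lambda$ is almost surely analytic in this disc, and
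$$W(u)=\exp\Lambda\Big(\frac u{d-1}\Big)=\sum_{t\geq0}W_tu^t$$
is analytic and without zeros for $|u|<\sqrt{d-1}$. Let $\mathcal X$ be the Banach space of real sequences $(\alpha_t)$ with norm $\sum_t\varrho^t|\alpha_t|$. We set $F_t=0$ and $\beta_t=0$ for $t>h$.

\begin{theorem}\label{thm:lim}
In both models, $(F_t)_{t\geq0}$ converges in distribution to $(W_t)_{t\geq0}$ in $\mathcal X$.
\end{theorem}
\begin{proof}
We follow the small subgraph conditioning method \cite{RW,Ja}. Let $C_\ell$ be the number of cycles of length $\ell$, where loops and pairs of parallel edges have lengths $1$ and $2$. Fix $\alpha\in[0,1)$ and put
$$i=\lfloor\alpha h\rfloor,\qquad x=\frac{\alpha}{d-\alpha},\qquad u=(d-1)x.$$
We claim that, for every finitely supported sequence $(k_\ell)$ of nonnegative integers,
\begin{equation}\label{eq:planted}
\E\Big(F(i)\prod_\ell\kn{C_\ell}{k_\ell}\Big)\longrightarrow\prod_\ell\Big(\lambda_\ell\big(1+(-x)^\ell\big)\Big)^{k_\ell}.
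\end{equation}
By symmetry, the left side is the expectation of $\prod_\ell\kn{C_\ell}{k_\ell}$ when a fixed $i$-matching is planted and the remaining points are joined at random.

Cut an oriented cycle at its non-planted edges. Each piece is either a vertex or a planted edge, entered and left through two free points. There are as many non-planted edges as pieces. In the unrestricted model each of these edges costs a factor $(1+o(1))/(2m-2i)$. So the two kinds of pieces have weights
$$
\frac{(n-2i)d(d-1)+2i(d-1)(d-2)}{2m-2i}\to(d-1)(1-x),\qquad\frac{2i(d-1)^2}{2m-2i}\to(d-1)^2x.
$$
In the bipartite model we root the cycle on the left side. The side on which each piece starts is then prescribed, which halves both numerators and denominators. The planted edges of a rooted oriented $\ell$-cycle occupy a set $S\subseteq\mathbb Z/\ell\mathbb Z$ with $S\cap(S+1)=\emptyset$. Summing over these sets,
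$$
\sum_Sx^{|S|}(1-x)^{\ell-2|S|}={\rm tr}\begin{pmatrix}1-x&x\\1&0\end{pmatrix}^{\!\ell}=1+(-x)^\ell.
$$
Multiply by $(d-1)^\ell$ and divide by the number of ways to root and orient the cycle. This number is $2\ell$ in the unrestricted model and $\ell$ in the bipartite one, where $\ell$ must be even. We obtain \eqref{eq:planted} for one cycle. For vertex-disjoint cycles the limits multiply. A union of distinct cycles that are not vertex-disjoint has more edges than vertices, also after its planted edges are contracted. Such unions contribute $O(1/n)$, and \eqref{eq:planted} follows.

For $\alpha=0$, formula \eqref{eq:planted} says that the $C_\ell$'s converge jointly to the $Z_\ell$'s, with all moments. Next choose $\varrho'$ with $\varrho<\varrho'<1/\theta$. By Theorem \ref{thm:exp}, $\E\sum_t(\varrho')^t|F_t|$ is bounded. The closed balls of this stronger norm are compact in $\mathcal X$, so $(F_t)$ is tight in $\mathcal X$. Let $((\Phi_t),(Z_\ell))$ be a subsequential limit of $((F_t),(C_\ell))$, and put $\Phi(u)=\sum_t\Phi_tu^t$.

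Since $0\le\beta_t(i)\le1$ and $\beta_t(i)\to u^t$, the variable $F(i)$ converges to $\Phi(u)$, jointly with the cycle counts. By Theorem \ref{thm:exp}, dominated convergence and Fatou's lemma,
$$
\E\,\Phi(u)^2\le\lim\E F(i)^2=\exp\sum_\ell\lambda_\ell x^{2\ell}.
$$
The variable $W(u)$ is a product of independent factors with mean $1$ and second moments $\exp(\lambda_\ell x^{2\ell})$. The product converges in $L^2$, and the right side above is $\E W(u)^2$. Similarly, the right side of \eqref{eq:planted} is $\E\big(W(u)\prod_\ell\kn{Z_\ell}{k_\ell}\big)$.

The variables under the expectation in \eqref{eq:planted} are bounded in $L^{3/2}$ by H\"older's inequality, so we may pass to the limit. Thus $\Phi(u)-W(u)$ is orthogonal to every polynomial in the $Z_\ell$'s. These polynomials are dense among the square integrable functions of the $Z_\ell$'s, so $\Phi(u)-W(u)$ is orthogonal to $W(u)$. Consequently
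$$\E\big(\Phi(u)-W(u)\big)^2=\E\,\Phi(u)^2-\E W(u)^2\le0.$$
This holds for all rational $\alpha\in(0,1)$. Hence the power series $\Phi$ and $W$ coincide almost surely.
\end{proof}

\subsection{Taking logarithms}
Every function $g$ on $\{0,\ldots,h\}$ has a Newton expansion
$$
g=\sum_{k=0}^h\widehat g(k)\,e_k,\qquad e_k(i)=\binom ik\Big/\binom hk,\qquad\widehat g(k)=\binom hk\Delta^kg(0).
$$
We measure $g$ by the norm
$$\|g\|=\sum_{k=0}^hR^k\,|\widehat g(k)|,$$
which dominates $\max|g|$. Observe that $e_k(i)$ is the probability that a uniformly random $k$-subset of $[h]$ lies in $[i]$. The union of two independent such sets is uniform given its size. So $e_ke_l$ is a convex combination of functions $e_j$ with $j\le k+l$, and therefore
\begin{equation}\label{eq:alg}
\|g_1g_2\|\le\|g_1\|\,\|g_2\|.
\end{equation}
For a power series $Q(z)=\sum_kQ_kz^k$ put $|Q|_R=\sum_k|Q_k|R^k$. Then $Q(e_1)$ is the function $i\mapsto Q(i/h)$, and \eqref{eq:alg} gives $\|Q(e_1)\|\le|Q|_R$ for every $h$.

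\begin{theorem}\label{thm:log}
Fix $d\geq3$ and $\varepsilon>0$. There is a constant $B$ such that, for all large $n$, with probability at least $1-\varepsilon$ the function $F$ is positive and
$$\binom hk\,\big|\Delta^k\log F(0)\big|\le B\,R^{-k}\qquad\text{for all }0\le k\le h.$$
This holds in both models, and also after conditioning on the graph being simple.
\end{theorem}
\begin{proof}
For $0\le l<h$ let $\xi_l=h/(m'-l)$, and note that $0<\xi_l\le\frac12$. For $t\le h$ we have
$$
\beta_t=e_t\prod_{l=0}^{t-1}\frac{1-\xi_l}{1-\xi_le_1},\qquad e_t=\prod_{l=0}^{t-1}\frac{he_1-l}{h-l}.
$$
Since $\|e_t\|=R^t$ and $(1-\xi_l)/(1-\xi_lR)\le1/(2-R)$, we get $\|\beta_t\|\le\varrho^t$. Let $T(z)=(d-1)z/(d-z)$, so that $|T|_R=(d-1)R/(d-R)\le\varrho$. For fixed $l$ we have $\xi_l\to1/d$. So the two displayed formulas show that $\|\beta_t-T(e_1)^t\|\to0$ for fixed $t$.

By Skorokhod's representation theorem we may assume that the convergence in Theorem \ref{thm:lim} is almost sure. Then, by dominated convergence,
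$$
\|F-W(T(e_1))\|\le\sum_t\varrho^t|F_t-W_t|+\sum_t|W_t|\,\|\beta_t-T(e_1)^t\|\longrightarrow0.
$$
Now $W(T(z))=e^{Q(z)}$ with $Q(z)=\Lambda(T(z)/(d-1))$. We have $|Q|_R<\infty$ almost surely, because $\varrho/(d-1)<(d-1)^{-1/2}$. By \eqref{eq:alg},
$$\|Fe^{-Q(e_1)}-1\|\le e^{|Q|_R}\,\|F-e^{Q(e_1)}\|\longrightarrow0.$$
So $F$ is eventually positive, and the series of the logarithm gives $\|\log F-Q(e_1)\|\to0$. Hence $\limsup\|\log F\|\le|Q|_R<\infty$ almost surely. This proves the statement in the two configuration models. Conditioning on simplicity multiplies the probability of failure by at most a constant.
\end{proof}

\section{Positivity: results, examples, and discussion}\label{sec:pos}
It remains to compare the exponentially small errors of Theorem \ref{thm:log} with the contribution of the mean \eqref{eq:mean}. For $2\le k\le h$ and $h-1<a\le b\le\infty$, put
$$I_k(a,b)=\frac1k\int_a^b\frac{\kn{h}{k}}{\kn{y}{k}}\,dy.$$
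If $g(i)=-\log\kn{a}{i}$, then $\Delta^2g(i)=\int_a^\infty dy/\kn{(y-i)}{2}$. By induction, $\Delta^kg(i)=(k-1)!\int_a^\infty dy/\kn{(y-i)}{k}$. Thus
\begin{equation}\label{eq:I}
g(i)=-\log\kn{a}{i}\quad\Longrightarrow\quad\widehat g(k)=I_k(a,\infty)\qquad(2\le k\le h).
\end{equation}

\begin{theorem}\label{thm:main}
Fix $d\geq3$. Each of the following statements holds with probability tending to one as $n\to\infty$ through the values for which such graphs exist.
\begin{enumerate}[label={\rm(\roman*)}]\itemsep0em
\item A uniformly random labeled $d$-regular bipartite graph has $J_k>0$ and $\gamma_k>0$ for all $2\le k\le n/2$. In particular it satisfies \eqref{eq:GP}.
\item A uniformly random labeled $d$-regular graph has $J_k>0$ and $\gamma_k>0$ for all $2\le k\le\log_dn$.
\item In both cases the graph satisfies \eqref{eq:VP} and \eqref{eq:SVP}, with strict inequality, for all $k\geq2$ and $0\le i\le h-k$.
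\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\varepsilon>0$ and work on the event of Theorem \ref{thm:log}. Then $\delta_k=\binom hk\Delta^k\log F(0)$ satisfies $|\delta_k|\le BR^{-k}$. By \eqref{eq:dup}, $\kn{n}{2i}=4^i\,\kn{h}{i}\,\kn{(n-h-\frac12)}{i}$. So \eqref{eq:mean} gives
$$
\mu_i=\Big(\frac{d^2}4\Big)^{i}\frac{\kn{(h')}{i}}{\kn{(n-h-\frac12)}{i}\;\kn{(m')}{i}}\,F(i),\qquad
i!\,(h-i)!\,p_i=h!\,d^{2i}\,\frac{\kn{(h')}{i}}{\kn{(m')}{i}}\,F(i).
$$
Let $V(i)=\log(i!\,(h-i)!\,p_i)$. By \eqref{eq:I}, for $2\le k\le h$,
\begin{align}
\tbinom hkJ_k&=I_k(h-\tfrac12,h)+I_k(m,\infty)+\delta_k&&\text{in the bipartite case},\label{eq:Jb}\\
\tbinom hkJ_k&=I_k(m-\tfrac12,\infty)+\delta_k&&\text{in the unrestricted case},\label{eq:Ju}\\
-\widehat V(k)&=I_k(h',m')-\delta_k&&\text{in both cases}.\label{eq:V}
\end{align}
We check two properties of the deterministic part of each right side. It tends to infinity for every fixed $k$. And, for large $n$, it is at least $1/(3k^2)$ throughout the claimed range of $k$.

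First, since $\kn{y}{k}\le y^k$,
$$I_k(m-\tfrac12,\infty)\geq I_k(m,\infty)\geq\frac{\kn{h}{k}}{k^2m^{k-1}}.$$
The last expression is $(1+o(1))\,m\,d^{-k}/k^2$ uniformly for $k\le\log_dn$, and $m\,d^{-k}\geq d/2$ in this range. This settles both properties for \eqref{eq:Ju}, and the first one for \eqref{eq:Jb}. The second one for \eqref{eq:Jb} follows from $I_k(h-\frac12,h)\geq1/(2k)$, which holds for all $k\le h$ because the integrand is at least $1$. For \eqref{eq:V}, recall that $h'\le h+\frac12$. Hence, for all $2\le k\le h$,
$$
I_k(h',m')\geq I_k(h+\tfrac12,h+1)\geq\frac1{2k}\cdot\frac{h+1-k}{h+1}\geq\frac1{2k(k+1)}\geq\frac1{3k^2}.
$$
For fixed $k$ we also have $I_k(h',m')\geq I_k(h+1,2h)\geq(h-1)\,\kn{h}{k}/(k(2h)^k)\to\infty$.

Choose $k_0$ such that $BR^{-k}<1/(3k^2)$ for all $k>k_0$. For large $n$ the deterministic parts exceed $|\delta_k|$, by the first property when $k\le k_0$ and by the second when $k>k_0$. So \eqref{eq:Jb}, \eqref{eq:Ju} and \eqref{eq:V} are positive in the claimed ranges.

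Statements (i) and (ii) now follow from Theorem \ref{thm:mayer} and \eqref{eq:shift}. Strict inequality in \eqref{eq:SVP} follows from \eqref{eq:V} and \eqref{eq:shift}. Finally, $\log(i!\,p_i)=V(i)+\log\kn{h}{i}-\log h!$, so \eqref{eq:I} and \eqref{eq:shift} give strict inequality in \eqref{eq:VP}. Since $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

The event in (i) concerns the graph only. Once it occurs, every profile and every family of two or more distinct classes with at least two vertices each yield a positive joint cumulant. The mixed central moment of the family is then positive as well, being a sum of products of such cumulants.

\begin{remark}\rm
The conjectures in \cite{BFP1,BFP2} are stated for connected or biconnected graphs. This makes no difference, because for $d\geq3$ almost all the graphs in either class are biconnected (see \cite{Wo}). The computer tables in those papers count isomorphism classes, whereas Theorem \ref{thm:main} is a statement about labeled graphs.
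\end{remark}

\subsection{Two small examples}
Let $G$ consist of $m$ disjoint edges, as in the toy example of \cite{AFS2}. Then $h=m$ and $\mu_i=4^{-i}/\kn{(m-\frac12)}{i}$. By \eqref{eq:I} all the $J_k$'s with $k\ge2$ are positive, and hence so are all the $\gamma_k$'s.

Now let $G$ consist of two disjoint triangles. Then $\mu_1=1/5$, $\mu_2=1/20$ and $\mu_3=0$, so that
$$\gamma_2=\frac1{100},\qquad\gamma_3=-\frac7{500}.$$
With profile $(2,2,2)$, an edge inside one class makes an edge inside a second class more likely, but the two together exclude an edge inside the third. Regularity alone therefore does not fix the sign beyond order two.

\subsection{The role of bipartiteness}
Formula \eqref{eq:Jb} exhibits two sources of positive dependence. The term $I_k(m,\infty)$ has a counterpart in the unrestricted case. It is of order $n$ for fixed $k$, but it decays at least like $d^{-k}$ and is exhausted at logarithmic order. The term $I_k(h-\frac12,h)$ is what $\binom hkJ_k$ equals for the complete bipartite graph $K_{h,h}$, so it reflects only the existence of two equal sides. It is negligible for fixed $k$, but it never falls below $1/(2k)$. It is this term that keeps the sign positive up to $k=n/2$.

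\section{Conclusion}\label{sec:concl}
The sign law for covariances in the random coloring model is the first member of a hierarchy indexed by the number of classes, and the whole hierarchy is determined by the matching numbers of the network. For each fixed degree at least three, almost every labeled regular bipartite network is positively dependent at every level. The reason is that the normalized Newton coefficients of $\log(p_i/\bar p_i)$ decay exponentially, while those contributed by the mean decay at most polynomially. The same estimate gives the graph positivity and virial positivity statements of Theorem \ref{thm:main}.

Two questions remain open. For random regular graphs that are not required to be bipartite, we have not determined the signs of the $\gamma_k$'s beyond order $\log_dn$. Formula \eqref{eq:Ju} suggests that fluctuations of the cycle counts eventually make some $J_k$ negative, but we have no proof of this. Also, our argument keeps $d$ fixed, and it would be interesting to know how fast the degree may grow with $n$.

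\end{document}
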